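# Hidden Variables in Quadratic Variance Function (QVF) DAG Models: Poisson Networks Conserve Confounding, Binomial Networks Amplify It

Claude

*Autonomous unpublished manuscript*

**Abstract.** QVF DAG models are identifiable because a node remains overdispersed until all of its parents are conditioned on. Hidden variables also cause overdispersion. We ask whether a weak hidden variable can make a strong edge reversible, allowing arbitrary links and arbitrary hidden variables. We first determine exactly which ancestors are identifiable, and then show that the answer depends on the family. For Poisson, Geometric and Negative Binomial nodes it is no: the total influence of all unidentifiable ancestors is at most the mutual information between the hidden and observed variables. This information is itself identifiable, and the bound is attained. For Binomial nodes it is yes: in a $p$-node graph of bounded degree, a hidden variable of entropy $e^{-c\sqrt p}$ can make an edge of constant strength reversible. Finally, we give an UnderDispersion Scoring (UDS) algorithm whose finite-sample guarantees hold in the presence of hidden variables, including when $p>n$.

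## 1 Introduction

Park and Raskutti [1, 2] showed that a DAG model is identifiable when the conditional variance of each node is a known quadratic function of its conditional mean. Their two main examples, Poisson and Binomial DAG models, are covered by the same argument. Later work treats other conditional families [3, 4] and unknown families [5]. All of these results assume that every parent is observed. As Ni's review [6] points out, overdispersion can also come from hidden confounding, and then it need not indicate a missing observed parent.

Real counts are rarely free of hidden heterogeneity, but one might hope that a little of it does little harm. This is not obvious. The ordering is identified by induction from the roots, so a small ambiguity at a root could grow as it passes through the graph. We address three questions:

1. Which causal relations remain identifiable when variables are hidden?
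2. How much confounding does it take to make a strong edge reversible?
3. Can the identifiable relations be learned from finite samples?

Our main result answers the second question. Poisson and Negative Binomial networks never amplify confounding, whatever their size and links. Binomial networks can amplify it by a factor $e^{c\sqrt p}$.

The analysis rests on two ideas: *underdispersion* and *conservation of entropy*. Mixing only adds variance, so a node that is underdispersed given a set of variables must be an ancestor of one of them. In addition, a Poisson mixture determines its mixing law [7], so all explanations of the data assign the same noise entropy to each node. A Binomial mixture need not determine its mixing law, and we use this freedom to build an amplifier.

Earlier approaches to hidden confounding use linearity with non-Gaussian noise [8], heteroscedasticity [9], interventions [10], or a bounded number of latent classes [11]. Entropy inequalities for hidden-variable DAGs appear in [12]. Geiger, Janzing and Schölkopf [13] bound causal effects from an assumed bound on confounding, whereas our Theorem 2.3 identifies the amount of confounding.

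Several of our ingredients are known. Sink elimination by conditional variance or entropy appears in [14, 15], and the entropy chain rule is used to compare causal directions in [16]. Refuting a Poisson mixture by its variance is standard in photon counting [17]. The closest analogue of our Binomial result is the theorem of Schulman and Srivastava [18] that identifying a causal effect in a *known* graph can be exponentially ill-conditioned.

Section 2 defines the model and states the identifiability and amplification results. Section 3 presents the algorithm and its guarantees. Section 4 gives an example where the Poisson bound is attained. The longer proofs are in the Appendix.

## 2 QVF DAG Models with Hidden Variables and Identifiability

Let $X=(X_1,\dots,X_p)$ be a vector of counts with law $P$ and finite second moments, and let $V=\{1,\dots,p\}$ with $p\ge2$. For a DAG $G$ on $V$, write $\mathrm{pa}(j)$ and $\mathrm{nd}(j)$ for the parents and non-descendants of $j$. The set $\mathrm{an}_G(B)$ consists of $B$ and its ancestors, and $B$ is *ancestral* if $\mathrm{an}_G(B)=B$. We write $H$ for entropy and $I$ for mutual information, both in nats.

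### 2.1 QVF DAG models with hidden variables

Node $j$ has a variance function $v_j(\mu)=\beta_{j0}\mu+\beta_{j1}\mu^2$ with $\beta_{j1}>-1$, and takes values in $\{x\in\mathbb N_0:v_j(x)\ge0\}$. It also has a known family $\mathcal P_j$ of laws on this set, each with variance $v_j(\text{mean})$. We consider two kinds of family.

- The *variance-only* family contains all such laws.
- The *natural* families are Poisson, Negative Binomial with fixed size (including Geometric), and Binomial with fixed $N\ge2$. We include their degenerate members: the point mass $\delta_0$, and $\delta_N$ for the Binomial.

An *explanation* of $P$ consists of a DAG $G$, a hidden random element $Z$, and measurable kernels $f_j(\cdot\mid x_{\mathrm{pa}(j)},z)\in\mathcal P_j$ such that

$$P(x)=\mathbb E\prod_{j=1}^p f_j(x_j\mid x_{\mathrm{pa}(j)},Z).\tag{1}$$

Nothing is assumed about the law of $Z$ or the links. Hidden nodes anywhere in a larger DAG are covered by letting $Z$ list their exogenous noises. Constant $Z$ gives the model of [1]. We write $\Lambda_j$ for the mean of $f_j(\cdot\mid X_{\mathrm{pa}(j)},Z)$.

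For a law $Q$ with mean $\mu$ and variance $\sigma^2$, put $s_j(Q)=\sigma^2-v_j(\mu)$. If $Q$ is the average of random laws $Q_\omega$ with means $\mu_\omega$, the law of total variance gives the identity underlying [1]:

$$s_j(Q)=\mathbb E\,s_j(Q_\omega)+(1+\beta_{j1})\mathrm{Var}(\mu_\omega).\tag{2}$$

We say that $j$ is *free given* $S\subseteq V\setminus\{j\}$ if $P(X_j=\cdot\mid X_S=x_S)$ is a mixture of members of $\mathcal P_j$ for every $x_S$ of positive probability. This is a property of $P$ alone.

**Proposition 2.1.**

(a) In any explanation, $j$ is free given every $S\subseteq\mathrm{nd}(j)$.

(b) If $j$ is free given $S$, it is free given every subset of $S$.

(c) If $j$ is free given $S$, every conditional law of $X_j$ given $X_S$ has $s_j\ge0$. For the variance-only family the converse holds.

*Proof.* For (a), $P(X_j=\cdot\mid X_S)=\mathbb E[f_j(\cdot\mid X_{\mathrm{pa}(j)},Z)\mid X_S]$. Part (b) holds because an average of mixtures is a mixture. The first claim in (c) follows from (2).

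For the converse, let $s_j(Q)>0$. Since $s_j(\delta_x)=-v_j(x)\le0$, there is $t_x\in(0,1]$ such that $Q_x=(1-t_x)Q+t_x\delta_x$ has $s_j(Q_x)=0$. By (2), $1/t_x\le1+v_j(x)/s_j(Q)$, so the weights $Q(x)/t_x$ are summable. Finally,

$$\sum_x\frac{Q(x)}{t_x}(Q_x-Q)=\sum_xQ(x)(\delta_x-Q)=0,$$

so $Q$ is a mixture of the $Q_x$. ∎

### 2.2 Identifiability of ancestors

Consider first two Poisson nodes $1\to2$, both affected by $Z$. Both may be overdispersed, so the criterion of [1] finds no root. However,

$$\mathbb E\big[\mathrm{Var}(X_1\mid X_2)-\mathbb E(X_1\mid X_2)\big]=\mathrm{Var}(\Lambda_1)-\mathrm{Var}\big(\mathbb E(X_1\mid X_2)\big).$$

This is negative when the child explains more of the variance of $X_1$ than $Z$ does. Proposition 2.1 then forces the edge $1\to2$ in every explanation.

For general $p$, call an ordering *compatible* if it is a causal ordering of some explanation. Define the *certified ancestors* of $B\subseteq V$ by

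$$A(B)=\bigcap\mathrm{an}_G(B),$$

where the intersection runs over all explanations of $P$. We abbreviate $A(\{j\})$ to $A(j)$.

A *convex geometry* [19] is a family of subsets of $V$ that contains $\emptyset$ and $V$, is closed under intersection, and in which every member other than $V$ can be enlarged by one element to another member.

**Theorem 2.2 (Identifiability with hidden variables).** An ordering is compatible if and only if every node is free given its predecessors. If $P$ has an explanation, the following also hold.

(a) Start from $K=V$, and repeatedly delete any $j\in K\setminus B$ that is free given $K\setminus\{j\}$. Whatever the choices, the process stops at $A(B)$. Some compatible ordering lists $A(B)$ first.

(b) The initial segments of compatible orderings form a convex geometry. For natural families, every convex geometry on $V$ arises from some $P$.

(c) Suppose that the families are natural and $P$ is strictly positive. If some explanation has constant $Z$ and each $f_j$ depends on every parent, then $A(B)=\mathrm{an}_G(B)$ for all $B$.

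The proof is in Appendix 5.1. By part (b), a partial order cannot always express what is identifiable. For example, the data may show that node 1 causes node 2 or node 3 without showing which. Part (c) says that, for natural families, the orderings identified in [1] remain identified when competing explanations may use hidden variables.

### 2.3 Conservation and amplification of confounding

Poisson and Binomial models therefore behave alike when there is no confounding. They differ once there is a little. Fix an explanation, and define the *influence* of $i\notin B$ on $B$ by

$$\mathrm{Inf}(i\to B)=I(X_i;X_B\mid X_{\mathrm{pa}(i)},Z).$$

This is the information that $X_B$ carries about the noise of node $i$. It vanishes unless $i\in\mathrm{an}_G(B)$.

**Theorem 2.3 (Conservation).** Suppose that every node is Poisson or Negative Binomial. Then $I(Z;X)$ has the same value in all explanations of $P$. Moreover, every explanation satisfies, for every $B\subseteq V$,

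$$\sum_{i\notin A(B)}\mathrm{Inf}(i\to B)\;\le\;I(Z;X_{\mathrm{an}_G(B)})-I(Z;X_{A(B)}).\tag{3}$$

In particular, every ancestor whose influence exceeds $I(Z;X)$ is certified.

No condition is placed on the degree, the depth, the links or the strength of the other edges. The same argument controls the bias from adjusting for the certified ancestors.

**Corollary 2.4.** In the setting of Theorem 2.3, let $S=A(j)\setminus\{j\}$. Consider the intervention that draws $X_j$ from $\pi(\cdot\mid X_S)$, where $\pi(x_j\mid x_S)\le C\,P(x_j\mid x_S)$. Write $\mathbb E^\pi$ for expectation under this intervention. In every explanation, and for every $0\le\phi\le1$,

$$\left|\mathbb E^\pi\phi(X)-\mathbb E\left[\frac{\pi(X_j\mid X_S)}{P(X_j\mid X_S)}\phi(X)\right]\right|\le C\sqrt{I(Z;X)/2}.$$

Both the adjustment formula and its error bound are determined by $P$. The proofs are in Appendix 5.2.

For Binomial nodes, (3) fails even if its right-hand side is multiplied by any polynomial in $p$.

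**Theorem 2.5 (Amplification).** Let every node be Binomial with the same $N\ge2$.

(a) There are constants $c,\kappa,d>0$, depending only on $N$, such that for every large $p$ some law on $p$ nodes has an explanation with these properties:

- the moralized graph of $G$ has degree at most $d$, and all success probabilities lie in $(0,1)$;
- $Z$ takes finitely many values, and $I(Z;X)\le H(Z)\le e^{-c\sqrt p}$;
- $G$ has an edge $a\to b$ with $\mathrm{Inf}(a\to b)\ge\kappa$, and yet $A(b)=\{b\}$.

(b) Conversely, if $A(b)=\{b\}$, every explanation satisfies
$$\mathrm{Var}(\Lambda_b/N)\le2^p\,I(Z;X)^{1/(2N)}.$$
Hence the last property in (a) requires $I(Z;X)\ge e^{-Cp}$ for some $C=C(N,\kappa)$.

The proof is in Appendix 5.3. Binomial mixtures form a convex set with interior, so a small amount of probability, of any shape, can be added to a suitable mixture unnoticed. A rare event that carries hidden random symbols can spend one symbol to make a node overdispersed. Under that cover it can absorb probability from outside. We arrange this so that the probability of the rare event grows geometrically.

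The construction uses success probabilities very close to 0 and 1. We do not know the exact exponent between $\sqrt p$ and $p$.

The theorem also has a consequence inside the original model class of [1].

**Corollary 2.6.** For every $N\ge2$ and large $p$, there is a Binomial DAG model $P_0$ on $2p$ nodes with no hidden variables, bounded moralized degree, and an edge $a\to b$ of influence at least $\kappa$, for which the following holds. Suppose that a test based on $n$ samples has level $\alpha$ over all Binomial DAG models, of any degree and without hidden variables, in which $a$ is not an ancestor of $b$. Then its power at $P_0$ is at most
$$\alpha+ne^{-c\sqrt p}+n^22^{-p}.$$

Thus even a strong edge in a sparse identifiable model may require $e^{\Omega(\sqrt p)}$ samples to certify. The proof is in Appendix 5.4.

## 3 UnderDispersion Scoring (UDS) Algorithm

Write $t_+=\max(t,0)$, and define the underdispersion score

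$$\mathcal U(j,S)=\mathbb E\Big[v_j\big(\mathbb E(X_j\mid X_S)\big)-\mathrm{Var}(X_j\mid X_S)\Big]_+.$$

Let $\widehat{\mathcal U}(j,S)$ be the same quantity for the empirical distribution of $n$ i.i.d. samples. The algorithm is a sample version of Theorem 2.2(a).

> **Algorithm 1: UnderDispersion Scoring**
>
> **Input:** $n$ samples, a target set $B$, a size bound $d\ge1$ and a threshold $\tau$.
>
> **Step 1.** For each $j$ and each $S\subseteq V\setminus\{j\}$ with $|S|\le d$, call $S$ a *witness* for $j$ if $\widehat{\mathcal U}(j,S)>\tau$.
>
> **Step 2.** Set $K=V$. While some $j\in K\setminus B$ has no witness contained in $K$, delete it from $K$.
>
> **Return:** $\widehat A(B)=K$.

### 3.1 Computational Complexity

Step 1 computes at most $p^{d+1}$ scores, each in $O(nd)$ time using hashing, and is shared by all targets. Step 2 takes $O(dp^{d+1})$ time if each node keeps a count of its surviving witnesses. Unlike [1], we do not screen with an undirected graph, since a single hidden variable can make that graph complete.

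### 3.2 Statistical Guarantees

We use the tail condition of [1].

**Assumption 3.1.** There is a constant $M$ with $\mathbb E\,e^{X_j}\le M$ for all $j$.

**Theorem 3.2 (Learning ancestors).** Suppose that $P$ has an explanation and satisfies Assumption 3.1. For $\delta\in(0,1)$, set

$$\ell=\lceil\log(2Mnp/\delta)\rceil,\qquad\bar\beta=\max_j(1+|\beta_{j0}|+2|\beta_{j1}|),\qquad\tau=\frac{4\bar\beta(\ell+1)^{(d+5)/2}}{\sqrt n}.$$

With probability at least $1-\delta$, the following hold for all $B$ simultaneously.

(a) $\widehat A(B)\subseteq A(B)$.

(b) Suppose that, in some explanation $G$, every edge $j\to k$ has a set $S\subseteq\mathrm{an}_G(k)\setminus\{j\}$ with $|S|\le d$ and $\mathcal U(j,S)>2\tau$. Then $\widehat A(B)=\mathrm{an}_G(B)$.

(c) If the families are variance-only, $d=p-1$, and all positive scores exceed $2\tau$, then $\widehat A(B)=A(B)$.

The proof is in Appendix 5.5. Part (a) excludes false ancestors without any assumption of faithfulness, sparsity or weak confounding. For fixed $d$ and scores bounded below, part (b) needs $n$ of order $\log^{5+d}\max\{n,p\}$. This has the same form as the ordering guarantee in [1], with the witness size in place of the moralized degree.

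## 4 An Exact Example

We report no simulations. Instead, we show that (3) is attained by a log-linear Poisson chain with negative coefficients, the type of link simulated in [1].

For $\lambda>0$ and $\theta<0$, take Besag's auto-Poisson law [20],

$$\nu(x,y)\propto\frac{\lambda^{x+y}e^{\theta xy}}{x!\,y!}.$$

Let $X_0,\dots,X_{p+1}$ be the stationary Markov chain whose consecutive pairs have law $\nu$. In both directions, its transition from $x$ is $\mathrm{Poisson}(\lambda e^{\theta x})$. Observe only $X_1,\dots,X_p$.

One explanation is $1\to\cdots\to p$ with $Z=X_0$. Another reverses every edge and hides $X_{p+1}$, so $A(p)=\{p\}$. In the first explanation, the Markov property gives
$$\mathrm{Inf}(i\to p)=I(X_i;X_p)-I(X_{i-1};X_p).$$
By stationarity, $I(X_{p-1};X_p)=I(X_0;X_1)=I(Z;X)$. Therefore

$$\sum_{i<p}\mathrm{Inf}(i\to p)=I(Z;X)-I(Z;X_p),$$

which is equality in (3) for every $p$.

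## 5 Appendix

### 5.1 Proof for Theorem 2.2

Necessity of the ordering criterion is Proposition 2.1(a). For sufficiency, label the ordering $1,\dots,p$. For each $j$ and each history $u=x_{1:j-1}$ of positive probability, write
$$P(X_j=\cdot\mid X_{1:j-1}=u)=\mathbb E\,Q_{j,u},$$
where $Q_{j,u}$ is a random member of $\mathcal P_j$. For other histories put $Q_{j,u}=\delta_0$. Draw these countably many members independently, let $Z$ list them, and let node $j$ use $Q_{j,X_{1:j-1}}$. Independence gives (1) for the complete DAG with this ordering.

**(a)** Let $K$ be a set at which the process stops, and let $G$ be any explanation. Suppose that $K\setminus\mathrm{an}_G(B)$ is nonempty, and let $j$ be its last element in a causal ordering of $G$. No descendant of $j$ lies in $\mathrm{an}_G(B)$, so $K\setminus\{j\}\subseteq\mathrm{nd}(j)$. Then $j$ can be deleted, a contradiction. Hence $K\subseteq A(B)$.

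Now list $K$ in the causal ordering of $G$, followed by the deleted nodes in reverse order of deletion. Every node is free given its predecessors, so this ordering is compatible. Its explanation has $K$ ancestral, which gives $A(B)\subseteq K$.

**(b)** Let $K_1,K_2$ be initial segments of compatible orderings. Each is ancestral in some explanation, so $A(K_1\cap K_2)=K_1\cap K_2$. By (a), this set is an initial segment. The other axioms are immediate.

Conversely, let $\mathcal K$ be a convex geometry, and let $\mathrm{cl}(S)$ be its smallest member containing $S$. Choose $Q_j\in\mathcal P_j$ with $0<Q_j(0)\le2^{-p}$, and let $Q_j^+$ be $Q_j$ conditioned to be positive. Applying (2) to the decomposition of $Q_j$ into $\delta_0$ and $Q_j^+$ shows that $s_j(Q_j^+)<0$.

Draw $Y$ uniformly from $\mathcal K$. Given $Y$, set $X_j=0$ for $j\notin Y$, and draw $X_j\sim Q_j^+$ independently for $j\in Y$. Given $X_S$, the law of $X_j$ is $t\delta_0+(1-t)Q_j^+$, where $t=\Pr(j\notin Y\mid Y\cap S)$.

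- If $j\in\mathrm{cl}(S)$, then $t=0$ when $Y\cap S=S$. So $j$ is not free given $S$.
- If $j\notin\mathrm{cl}(S)$, then $Y\cap\mathrm{cl}(S)\in\mathcal K$ agrees with $Y$ on $S$ and omits $j$. So $t\ge2^{-p}$, and the conditional law is a mixture of $\delta_0$ and $Q_j$.

An ordering is therefore compatible exactly when no node lies in the closure of its predecessors. By downward induction from $V$, this means that all its initial segments lie in $\mathcal K$. Every $K\in\mathcal K$ occurs as such a segment. Indeed, the enlargement axiom gives one-element chains from $\emptyset$ to $V$ and from $K$ to $V$, and intersecting the first with $K$ gives one from $\emptyset$ to $K$.

**(c)** Let $K$ be ancestral in $G$, let $j\in K$ be free given $K\setminus\{j\}$, and put $S=K\cap\mathrm{nd}(j)$. Given $X_S$, the law of $X_j$ is a single member of $\mathcal P_j$. It is also an average of the mixtures obtained by conditioning on $X_{K\setminus\{j\}}$. By (2), almost all members in these mixtures have the same mean, so they coincide. Thus $X_j$ is independent of $X_{K\setminus\{j\}}$ given $X_S$.

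If $j$ had children in $K$, the earliest one would have all its other parents in $S$. By positivity, its kernel could not depend on $x_j$, a contradiction. So the process in (a) deletes only sinks, and $K$ stays ancestral. Hence $A(B)\supseteq\mathrm{an}_G(B)$. ∎

### 5.2 Proofs for Theorem 2.3 and Corollary 2.4

For these families, the law of $X_j$ determines the law of $\Lambda_j$. In the Poisson case, $\mathbb E(1-t)^{X_j}=\mathbb Ee^{-t\Lambda_j}$ for $0\le t\le1$. In the Negative Binomial case with size $R$, put $\Theta=\Lambda_j/(R+\Lambda_j)$. The probabilities of $X_j$ give all the numbers $\mathbb E[(1-\Theta)^R\Theta^x]$. These are the moments of a finite measure on $[0,1)$, so they determine the law of $\Theta$.

It follows that
$$h_j=H(X_j\mid\Lambda_j)=H(X_j\mid X_{\mathrm{pa}(j)},Z)$$
depends only on the marginal law of $X_j$. All entropies here are finite because the means are finite. Define

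$$J(K)=H(X_K)-\sum_{j\in K}h_j,$$

which depends only on $P$. The chain rule along a causal ordering gives $J(K)\ge0$ for every $K$. It also gives

$$J(K)=I(Z;X_K)\quad\text{whenever $K$ is ancestral in the explanation.}\tag{4}$$

Taking $K=V$ proves that $I(Z;X)$ is identifiable.

Now put $K=A(B)$ and $W=\mathrm{an}_G(B)$, so that $K\subseteq W$. Take a compatible ordering that lists $K$ first, and restrict it to $W$. By Proposition 2.1(b) and Theorem 2.2, the law of $X_W$ has an explanation $(G',Z')$ in which $K$ is ancestral. Applying (4) to both explanations gives

$$J(K)=I(Z';X_K)\le I(Z';X_W)=J(W)=I(Z;X_W).\tag{5}$$

Label the nodes in a causal ordering of $G$. Since $B\subseteq K$,

$$\begin{aligned}\sum_{j\in V}h_j=H(X\mid Z)&=H(X_K\mid Z)+\sum_{i\notin K}H(X_i\mid X_K,X_{1:i-1},Z)\\&\le H(X_K\mid Z)+\sum_{i\notin K}\big(h_i-\mathrm{Inf}(i\to B)\big).\end{aligned}$$

Hence $\sum_{i\notin K}\mathrm{Inf}(i\to B)\le J(K)-I(Z;X_K)$. Together with (5), this proves (3).

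For the corollary, let $Y=(X_{\mathrm{nd}(j)},Z)$, which determines $X_S$. By (5),

$$I(X_j;Y\mid X_S)=H(X_j\mid X_S)-h_j=J(A(j))-J(S)\le I(Z;X).$$

Let $\phi^*(x,Y)\in[0,1]$ be the mean of $\phi$ given $Y$ when $X_j$ is set to $x$. The difference to be bounded equals

$$\mathbb E\sum_x\frac{\pi(x\mid X_S)}{P(x\mid X_S)}\,\phi^*(x,Y)\,\big[P(x\mid X_S)-P(x\mid Y)\big].$$

Its absolute value is at most $C$ times the expected total variation distance between the two conditional laws. Pinsker's and Jensen's inequalities bound this by $C\sqrt{I(X_j;Y\mid X_S)/2}$. ∎

### 5.3 Proof for Theorem 2.5

#### 5.3.1 Proof for part (a)

We first allow success probabilities 0 and 1, and remove them at the end.

**Constants.** Let $q_\theta\in\mathbb R^{N+1}$ be the probability vector of $\mathrm{Bin}(N,\theta)$. Let $\mathcal C$ be the convex cone generated by $\{q_\theta:0\le\theta\le1\}$. A node $j$ is free given $S$ if all vectors $P(X_j=\cdot,X_S=x_S)$ lie in $\mathcal C$.

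Put $D=N+1$ and $\theta_i=i/(N+2)$ for $1\le i\le D$. The vectors $q_{\theta_i}$ form a rescaled Vandermonde basis, so $\bar q=D^{-1}\sum_iq_{\theta_i}$ is interior to $\mathcal C$. Fix $\epsilon\in(0,1)$ such that

$$\bar q+u\in\mathcal C\quad\text{whenever }\|u\|_1\le\epsilon.\tag{6}$$

Choose $r<1$ with $(1+\epsilon)r>1$. Then choose an integer $L$ so large that

$$g=1+\epsilon(1-r^L)\quad\text{satisfies}\quad\gamma=gr>1.$$

Set $w_*=(1-r)/2$. All these constants depend only on $N$.

**The register.** Fix a large integer $T$. A register consists of cells $y_1,\dots,y_T\in\{0,\dots,D\}$, where 0 means blank. By convention $y_{T+1}=0$.

For $t\le e\le T$, let $\pi_{t,e}$ be the law under which cells $t+1,\dots,e$ are independent and uniform on $\{1,\dots,D\}$, and all other cells are blank. Thus $\pi_{t,t}$ is the point mass at the blank register. For $0\le t\le T-1$, define

$$\rho_t=\Big(1-\sum_{e=t+1}^Tw_{t,e}\Big)\pi_{t,t}+\sum_{e=t+1}^Tw_{t,e}\,\pi_{t,e},\qquad w_{t,e}=w_*\gamma^{t-T+1}r^{e-t-1}.$$

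Put $w_{t,e}=0$ for $e>T$. Then

$$w_{t,e}=g\,w_{t-1,e}\quad(e>t\ge1),\qquad\sum_{e>t}w_{t,e}\le\tfrac12\gamma^{t-T+1}.\tag{7}$$

The hidden variable $Z$ is the initial register, with law $\rho_0$. It is blank except with exponentially small probability. Under $\rho_{T-1}$, by contrast, cell $T$ is nonblank with the constant probability $w_*$.

**One round.** For $1\le t\le T-1$, round $t$ transforms $\rho_{t-1}$ into $\rho_t$. Put $m_t=0$. For $e>t$, put

$$m_e=(g-1)\sum_{i\ge0}w_{t-1,e+iL}\le\frac{g-1}{1-r^L}\,w_{t-1,e}=\epsilon\,w_{t-1,e}.\tag{8}$$

We process $e=t,\dots,T$ in increasing order. Let $e^-=\max(t,e-L)$ and $F=\{e^-+1,\dots,e\}$. Processing $e$ will turn the component $\pi_{t-1,e}$ into $\pi_{t,e}$, and move additional mass $m_e$ into it from $\pi_{t,e^-}$.

This mass is available. If $e^->t$, then $\pi_{t,e^-}$ has already received $m_{e-L}\ge m_e$, and it supplies no other component. Otherwise the source is the blank register. It starts with mass at least $1/2$ and supplies a total of $(g-1)\sum_{e>t}w_{t-1,e}<1/2$.

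To process $e$, perform one *step* for each word $\omega\in\{1,\dots,D\}^F$. When $F$ is empty there is one step. In the step for $\omega$, call a register

- a *cover* if $y_t\ne0$, $y_F=\omega$ and $y_{e+1}=0$;
- a *donor* if $y_t=y_{e^-+1}=0$ and, when $e^->t$, also $y_{e^-}\ne0$.

Throughout the round, the nonblank cells of any possible register form an interval that is empty or starts at $t$ or $t+1$. Hence the covers are the registers from $\pi_{t-1,e}$ with word $\omega$, and the donors are the registers from $\pi_{t,e^-}$.

The step draws one Binomial variable $U$. Its success probability is $\theta_{y_t}$ for a cover, a constant $\vartheta$ for a donor, and 0 otherwise. Choose $\vartheta$ so that

$$\Pr(\text{donor and }U\ge1)=m_eD^{-|F|}.$$

Then update the register. A cover has $y_t$ set to 0. A donor with $U\ge1$ has $y_F$ set to $\omega$. Nothing else changes.

All donors are equally likely to move, so the remaining donors keep the law $\pi_{t,e^-}$. After all words have been used, the moved donors and the covers each have law $\pi_{t,e}$, as intended. At the end of the round, the component $\pi_{t,e}$ with $e>t$ has mass

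$$w_{t-1,e}+m_e-m_{e+L}=g\,w_{t-1,e}=w_{t,e}.$$

So the new law is $\rho_t$.

**Each $U$ is a Binomial mixture given the updated register.** Suppose that the updated register $y'$ has nonblank cells exactly $t+1,\dots,e$, and that $y'_F=\omega$. Apart from a multiple of $q_0$ contributed by unchanged registers,

$$\Pr(U=\cdot,\ \text{updated register}=y')=D^{-(e-t)}\big(w_{t-1,e}\,\bar q+u\big).$$

The first term comes from the covers, whose erased symbol was uniform. The vector $u\ge0$ comes from the donors and has total mass $m_e$. By (6) and (8), the sum lies in $\mathcal C$. For every other updated register, $U=0$.

**The DAG.** Store a cell in $D$ *storage nodes*, the $i$th of which equals $N$ if the cell holds $i$ and equals 0 otherwise. These are Binomial nodes with success probability 0 or 1. The initial storage nodes are functions of $Z$, and no other kernel depends on $Z$.

A step reads only the cells $t,e^-,\dots,e+1$, of which there are at most $L+3$. It adds the node $U$ and a new copy of every cell that it reads. The parents of $U$ are the old copies. The parents of the new copies are the old copies and $U$. Each copy is read by at most one step, so the moralized degree is bounded in terms of $N$. There are at most $D^LT^2$ steps, and hence $O(T^2)$ nodes.

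After the last round, add a node $a$ with success probability $\theta_{y_T}$, where $\theta_0=1/2$. Its law is $(1-w_*)q_{1/2}+w_*\bar q$, an interior point of $\mathcal C$ that does not depend on $T$. Then add

$$X_b\mid X_a\sim\mathrm{Bin}(N,\tfrac12+\epsilon_1X_a).$$

For a small enough $\epsilon_1=\epsilon_1(N)>0$, every conditional law of $X_a$ given $X_b$ lies in $\mathcal C$. Given its parents and $Z$, the node $a$ has one of at most $D+1$ fixed nondegenerate laws. For each of them, the mutual information with $X_b$ is at least some $2\kappa=2\kappa(N)>0$. Thus $\mathrm{Inf}(a\to b)\ge2\kappa$.

Choose $T$ of order $\sqrt p$, and add isolated $\mathrm{Bin}(N,1/2)$ nodes to make exactly $p$ nodes.

**Deleting every node except $b$.** A storage node is free given any set, because every law on $\{0,N\}$ is a mixture of $q_0$ and $q_1$.

First delete the isolated nodes. Then go through the steps in their original order. For each step, delete the old copies that it reads, and then delete its node $U$. At that moment, the other remaining nodes are the updated register and the nodes created later. The later nodes are conditionally independent of $U$ given the updated register, so $U$ is free.

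Finally, delete the remaining storage nodes, and then $a$, which is free given $b$. Theorem 2.2(a) gives $A(b)=\{b\}$.

**Positivity and entropy.** Enlarge $Z$ by an option of probability $\eta>0$. Under this option, $Z$ assigns each node an independent uniform index $i\in\{1,\dots,D\}$, and the node uses $\theta_i$ regardless of its parents. The observed law becomes $(1-\eta)P+\eta\,\bar q^{\otimes p}$.

Each vector $P(X_j=\cdot,X_S=x_S)$ used in the deletion sequence is now an element of $\mathcal C$ plus a positive multiple of $\bar q$. It is therefore interior to $\mathcal C$. There are finitely many such vectors, so they stay interior when every success probability $\theta$ is replaced by $\eta'+(1-2\eta')\theta$ with $\eta'>0$ small enough. The same deletion sequence then applies. For small $\eta$ and $\eta'$, the influence of $a$ on $b$ remains at least $\kappa$, both overall and conditionally on the blank value of $Z$.

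Before the enlargement, $Z$ has at most $(D+1)^T$ values and, by (7), is nonblank with probability at most $\gamma^{1-T}/2$. Its entropy is therefore $O(T\gamma^{-T})$. Taking $\eta$ sufficiently small, we obtain for large $p$

$$H(Z)\le e^{-c\sqrt p},\qquad\Pr(Z\ne\text{blank})\le e^{-c\sqrt p}.\tag{9}$$

This proves (a). ∎

#### 5.3.2 Proof for part (b)

For a law $Q$ on $\{0,\dots,N\}^k$, define

$$\Phi(Q)=\sum_{x\in\{0,N\}^k}Q(x)^{1/N}.$$

A single Binomial law has $\Phi(q_\theta)=(1-\theta)+\theta=1$. A mixture with random success probability $\Theta$ satisfies

$$\Phi(\mathbb E\,q_\Theta)=\|\Theta\|_N+\|1-\Theta\|_N\ge\|\Theta\|_2+\|1-\Theta\|_2\ge1+\mathrm{Var}(\Theta).\tag{10}$$

The last step uses $\|Y\|_2-\mathbb EY\ge\mathrm{Var}(Y)/2$ for $0\le Y\le1$.

Let $P_z$ be the law of $X$ given $Z=z$. Summing out the nodes from last to first in a causal ordering gives $\Phi(P_z)=1$. If $A(b)=\{b\}$, some compatible ordering starts with $b$. Summing out the nodes from last to first in that ordering, and using (10), gives

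$$\Phi(P)\ge\Phi(\text{law of }X_b)\ge1+\mathrm{Var}(\Lambda_b/N).$$

Choose $z$ with $\mathrm{KL}(P_z\Vert P)\le I(Z;X)$. By Pinsker's inequality, $|P(x)-P_z(x)|\le I(Z;X)^{1/2}$ for every $x$. Since $|u^{1/N}-v^{1/N}|\le|u-v|^{1/N}$, we get $\Phi(P)-1\le2^pI(Z;X)^{1/(2N)}$, as claimed.

Finally, $\mathrm{Inf}(a\to b)\le I(\Lambda_b;X_b)$ by data processing. By uniform continuity of entropy on a finite alphabet, the right-hand side tends to 0 uniformly as $\mathrm{Var}(\Lambda_b)\to0$. So influence at least $\kappa$ forces this variance to exceed a positive constant depending only on $N$ and $\kappa$. ∎

### 5.4 Proof for Corollary 2.6

Let $P$ be the law constructed above. Append a vector $R$ of $p$ independent $\mathrm{Bin}(N,1/2)$ nodes, and call the resulting law $P_1$. Let $P_0$ be the same model with $Z$ fixed at its blank value. It has no hidden variables, and it has the required degree and influence. By (9), the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is at most $ne^{-c\sqrt p}$.

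Let $(G',Z')$ explain $P$ with $b$ as a root. Draw a table of independent copies $Z'_s$, one for each possible value $s$ of $R$, and use $Z'_R$ in place of $Z'$. For each fixed table, this is a Binomial DAG model without hidden variables in which $a$ is not an ancestor of $b$. The test therefore rejects with probability at most $\alpha$.

Now average over the table. Conditionally on $n$ distinct sampled values of $R$, the data have the same law as under $P_1^{\otimes n}$. Every value of $R$ has probability at most $2^{-p}$, so a repetition has probability at most $n^22^{-p}$. Adding the two errors proves the bound. ∎

### 5.5 Proof for Theorem 3.2

We first show that all scores are estimated within $\tau$. Fix $j$ and $S$, and put
$$\psi_m(x)=v_j(x)-(1+\beta_{j1})(x-m)^2.$$
For any law $Q$, we have $\max_m\mathbb E_Q\psi_m=-s_j(Q)$, attained at the mean. Thus $\mathcal U(j,S)=F(\nu)$, where $\nu$ is the law of $(X_j,X_S)$ and

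$$F(\nu)=\sum_{x_S}\Big[\max_m\sum_x\psi_m(x)\,\nu(x,x_S)\Big]_+.$$

We have $\psi_m(x)\le\bar\beta x^2$ for all $m$, and $|\psi_m(x)|\le\bar\beta\max(x,\ell)^2$ for $m\in[0,\ell]$.

Let $\nu_0$ be the restriction of $\nu$ to the box where all coordinates are at most $\ell$. Let $E$ be the event of falling outside this box. Markov's inequality gives $\Pr(X_i>\ell)\le Me^{-\ell}\le\delta/(2np)$. The maximizers for $\nu_0$ can be taken in $[0,\ell]$, so

$$|F(\nu)-F(\nu_0)|\le\bar\beta\,\mathbb E[\max(X_j,\ell)^2\mathbf 1_E]\le\bar\beta\ell^2\big(\Pr(E)+Me^{-\ell}\big)\le\bar\beta\ell^2/n.$$

Here we used that $\ell\ge2$ and that $x^2e^{-x}$ decreases for $x\ge2$.

With probability at least $1-\delta/2$, no observed count exceeds $\ell$. In that case $|F(\widehat\nu)-F(\nu_0)|\le\bar\beta\ell^2\Delta$, where $\Delta$ is the sum of $|\widehat\nu-\nu|$ over the box. The box has at most $D=(\ell+1)^{d+1}$ cells, so $\mathbb E\Delta\le\sqrt{D/n}$ by Cauchy–Schwarz. Changing one sample changes $\Delta$ by at most $2/n$. McDiarmid's inequality gives

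$$\Pr\big(\Delta>(1+\sqrt2)\sqrt{D/n}\big)\le e^{-D}\le e^{-(d+1)\ell}\le\frac{\delta}{2p^{d+1}}.$$

A union bound over at most $p^{d+1}$ pairs shows that $|\widehat{\mathcal U}-\mathcal U|\le\tau$ for all pairs, with probability at least $1-\delta$. We work on this event.

**(a)** Every witness has $\mathcal U(j,S)>0$. By Proposition 2.1(b) and (c), no $j\in\widehat A(B)\setminus B$ is free given $\widehat A(B)\setminus\{j\}$. This is the only property used in Appendix 5.1(a) to prove containment in $A(B)$.

**(b)** Suppose that some element of $\mathrm{an}_G(B)$ is deleted, and let $j$ be the first. Since $j\notin B$, it has a child $k\in\mathrm{an}_G(B)$. The set $S$ assumed for the edge $j\to k$ is a witness and is still present, a contradiction. Together with (a), this gives equality.

**(c)** By Proposition 2.1(c), the witnesses for $j$ are exactly the sets given which $j$ is not free. The algorithm therefore runs the process of Theorem 2.2(a). ∎
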